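# A Short Proof of the Quantum-Classical Separation in Shallow-Circuit-Based Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Gong, Li, and Deng exhibited a classification task that a constant-depth quantum circuit performs without error, while a classical neural network with bounded connectivity needs depth $\Omega(\epsilon\log n)$ to succeed even with probability $\exp(-\gamma n^{1-\epsilon})$. We give a short, self-contained proof of this theorem. The task consists of parity checks on rings of entangled pairs. A sum over nine inputs shows that a shallow network sometimes fails one check, and a greedy choice of rings makes the success probability exponentially small. No reduction to a nonlocal game and no repetition theorem is needed. The proof also gives slightly more: one task serves all $\epsilon$ and $\gamma$, and networks of constant depth succeed with probability $\exp(-\Omega(n))$.

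---

Quantum machine learning seeks tasks on which quantum models outperform classical ones [1]. Rigorous advantages usually rest on a hardness assumption [2], and few are known for the shallow variational circuits that present devices can run [3]. An exception is the main theorem of Zhang, Gong, Li, and Deng [4], which unconditionally separates such circuits from classical neural networks with bounded connectivity. Its proof imports two theorems of Le Gall [5]. One is an average-case lower bound for measuring a graph state on a decorated square grid. The other is a repetition theorem for circuits of small depth. Here we show that elementary counting can replace both.

Unconditional separations of this kind began with Bravyi, Gosset, and König [6]. Exponentially small classical success probabilities were obtained in Refs. [5,7,8], and a one-dimensional construction based on the Mermin–Peres magic square [9] appeared in Ref. [10]. Closest to our work is the ring of gate teleportations [11] studied by Caha, Coiteux-Roy, and König [12,13]. They bounded the classical success probability on uniform inputs by $35/36$. Recently, de Oliveira and Hsieh [14] and Caha and Coiteux-Roy [15] proved that such rings remain hard when parity gates are allowed. Our ring is a cyclically symmetric variant of the binary "rotating board" of Ref. [14], and we claim no novelty for it. Our contribution is the classical analysis.

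In this paper, we write the condition for a correct label so that the parity argument of Mermin and Peres applies directly to the outputs of a network. Two inputs that no output reads together then force an error, whatever the remaining inputs are. Because the remaining inputs are arbitrary, we can pick these pairs one after another and multiply conditional probabilities. We also check that the consequences drawn in Ref. [4] for a second loss function and for noisy circuits carry over to our task.

*Notations.—* We work in the setting of Ref. [4]. A classification task is a relation $R:\{0,1\}^n\times\{0,1\}^m\to\{0,1\}$, and $\mathbf y$ is a correct label for the sample $\mathbf x$ when $R(\mathbf x,\mathbf y)=1$. The loss of a classifier $h$ is

$$
\mathcal L_P(R,h)=1-\Pr[R(\mathbf x,h(\mathbf x))=1], \tag{1}
$$

where the probability is over a uniform $\mathbf x\in\{0,1\}^n$ and the randomness of $h$. A classifier *represents* $R$ if its loss is zero.

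In a classical network of connectivity $K\ge2$ and depth $D$, each neuron is an arbitrary, possibly real-valued, function of at most $K$ neurons in the preceding layer. The neurons may share randomness that is independent of $\mathbf x$. Width, fan-out, and geometry are unrestricted. We use only one property: once the randomness is fixed, each output bit is a function of at most $K^D$ input bits.

*Separations for noiseless quantum circuits.—* The following statement contains Theorem 1 of Ref. [4], with explicit constants.

**Theorem 1.** *For every $n\ge27$ there is a relation $R^*:\{0,1\}^n\times\{0,1\}^m\to\{0,1\}$, with $m<n$, that is represented by a variational quantum circuit with four layers of two-qubit gates. Every classical network $h$ of connectivity $K$ and depth $D$ satisfies*

$$
1-\mathcal L_P(R^*,h)\le\left(\frac{15}{16}\right)^{s},\qquad s=\left\lfloor\frac{n}{2^{15}K^{7D}}\right\rfloor. \tag{2}
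$$

*In particular, for all constants $\gamma>0$ and $0<\epsilon<1$, a network of bounded connectivity with $\mathcal L_P(R^*,h)\le1-\exp(-\gamma n^{1-\epsilon})$ has depth*

$$
D\ge\frac{\epsilon\log_2n-15-\log_2(16\gamma+1)}{7\log_2K}=\Omega(\epsilon\log n). \tag{3}
$$

*Outline of the proof.* The complete proof is in Secs. I and II of the Supplementary Materials. Each site of an odd ring receives a number modulo 3 and answers with three bits of even parity. A signed sum of all the inputs of the ring selects one bit at each site, and the selected bits must have odd parity. Bell measurements achieve this with certainty. The relation $R^*$ consists of many rings of various lengths.

Suppose that no classical answer in a ring reads both of two given inputs. As these inputs run through their nine values, each site contributes an even total. The nine parities therefore cannot all be odd. Finally, we choose rings one at a time, each containing such a pair of inputs on which the earlier rings do not depend. Each new ring multiplies the success probability by at most $15/16$. ∎

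We now compare this with earlier arguments. The shortest route to the theorem that we can assemble from the literature combines the ring bound of Ref. [13] with the repetition theorem of Ref. [5]. The ring bound uses a light-cone lemma from Ref. [10] to find two inputs with no common output. It then rewrites the trace of a product of Clifford and Pauli operators to extract a strategy for a two-player game, and reduces that game to the magic square. We keep the idea of two inputs with no common output. We find them by counting pairs, and one sum replaces the rest.

The repetition theorem extracts many copies on which the circuit acts independently. We need no independence. A later ring may read any input of an earlier one, and only two of its own inputs must be unread by the earlier rings. Forward light cones therefore never have to be bounded. Other amplification arguments use Vazirani's XOR lemma [8] or character expansions and a rank bound [14]. They cover stronger classical circuits, which Theorem 1 does not require.

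In the proof of Ref. [4], the number of copies, and hence the relation, is chosen according to $\epsilon$. Our $R^*$ depends only on $n$. The order of the bound in Eq. (3) is optimal for $R^*$, since depth $O(\epsilon\log n)$ suffices to reach the stated loss. As in Ref. [4], the correct labels are exactly the possible outcomes of a classically controlled Clifford circuit, and the separation extends to the Kullback–Leibler (KL) loss. These facts are proved in Sec. III of the Supplementary Materials.

*Noisy quantum circuits.—* Under depolarizing noise of rate $p\le3/4$, our circuit outputs a correct label with probability $\exp(-\Theta(pn))$, like the circuit of Ref. [4]. For $p=O(n^{-\epsilon})$, a classical network thus still needs depth $\Omega(\epsilon\log n)$ to match it. Conversely, depth $O(1+\log(1/p))$ always suffices to match it, so the logarithmic separation disappears at inverse polylogarithmic noise rates. The details are in Sec. IV of the Supplementary Materials. The general limitation for Clifford tasks at constant noise, Theorem 2 of Ref. [4], is independent of the separation, and we do not revisit it.

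*Outlook.—* For $R^*$, the best classical success probability is $\exp(-n/K^{\Theta(D)})$ for depths up to a small multiple of $\log_Kn$. We have not optimized the exponent $7$ in Eq. (2). Its best value would matter for an experiment of moderate size. It would also be interesting to know whether an equally short argument applies to networks of unbounded connectivity, or to tasks that tolerate a constant noise rate.

---

# Supplementary Materials

Sections I and II contain the whole proof of Theorem 1 and rely on none of the cited results. Sections III and IV prove the additional remarks in the main text.

## I. The Relation and Its Variational Quantum Circuit

**Definition S1.** A *ring* of odd length $L\ge3$ has sites $j\in\mathbb Z_L$. Site $j$ receives two input bits, whose sum we denote by $x_j\in\{0,1,2\}=\mathbb Z_3$. It outputs two bits $y_j(0),y_j(1)$, and we define $y_j(2)$ by

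$$
y_j(0)\oplus y_j(1)\oplus y_j(2)=0. \tag{S1}
$$

The ring is *satisfied* if

$$
\bigoplus_{j\in\mathbb Z_L}y_j(a_j)=1,\qquad\text{where}\quad a_j=x_j-x_{j+1}+x_{j+2}-\cdots+x_{j+L-1}\in\mathbb Z_3. \tag{S2}
$$

The relation $R^*$ consists of $\lfloor n/L^3\rfloor$ rings of length $L$ for every odd $L\ge3$, all disjoint. A label is correct if it satisfies every ring.

The rings have $m$ input bits and $m$ output bits in total, where $m\le2n\sum_{L\ge3}L^{-2}<n$. The relation ignores the other $n-m$ input bits.

**Lemma S1.** *A quantum circuit with four layers of two-qubit gates satisfies a ring with certainty on every input.*

*Proof.* Write $(\sigma_0,\sigma_1,\sigma_2)=(X,Y,Z)$ with indices in $\mathbb Z_3$, so that $\sigma_a\sigma_{a+1}=i\sigma_{a+2}$. The operators $X\otimes X$ and $Z\otimes Y$ commute and have product $Y\otimes Z$. Their joint $+1$ eigenstate $|\phi\rangle$ is therefore fixed by $\sigma_{-a}\otimes\sigma_a$ for every $a$.

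Give site $j$ two qubits $A_j,B_j$, and prepare each pair $B_jA_{j+1}$ in the state $|\phi\rangle$. On $A_jB_j$, measure the three commuting observables

$$
M_j(a)=-\sigma_a\otimes\sigma_{a+x_j},\qquad a\in\mathbb Z_3,
$$

and call the outcomes $(-1)^{y_j(a)}$. They obey Eq. (S1) because $M_j(0)M_j(1)=M_j(2)$.

Since $L$ is odd, $a_j+a_{j+1}=2x_j$. In $\mathbb Z_3$ this reads $a_j+x_j=-a_{j+1}$. Hence

$$
\prod_jM_j(a_j)=(-1)^L\prod_j\left(\sigma_{-a_{j+1}}\otimes\sigma_{a_{j+1}}\right)_{B_jA_{j+1}}. \tag{S3}
$$

The right side acts as $-1$ on the prepared state, which proves Eq. (S2).

It remains to list the gates. The first layer prepares the pairs. In the second and third layers, each of the two input qubits of site $j$ controls the gate $W=\tfrac12(I+iX+iY+iZ)$ on $B_j$. This gate obeys $W^\dagger\sigma_aW=\sigma_{a+1}$. The fourth layer acts on $A_jB_j$ and maps the joint eigenbasis of $-X\otimes X$ and $-Y\otimes Y$ to the computational basis, sending eigenvalues $(-1)^b,(-1)^{b'}$ to $|bb'\rangle$. Reading out $A_j$ and $B_j$ then measures $M_j(0)$ and $M_j(1)$. ∎

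Run these circuits in parallel on all rings. The variational circuit with this layout and a general two-qubit gate in each position then represents $R^*$ for a suitable choice of parameters.

## II. Proof of Theorem 1

We first consider deterministic classifiers. Suppose that the output $y_j$ of each site $j$ is a function of the input bits at a set $N_j$ of sites. These sites may belong to any of the rings.

**Lemma S2.** *Let $u,v$ be distinct sites of a ring $C$ such that no $N_j$ with $j\in C$ contains both. Fix all input bits outside $u,v$ arbitrarily. Then at least one of the $16$ inputs at $u,v$ leaves $C$ unsatisfied.*

*Proof.* Let the inputs at $u$ and $v$ each range over $00,01,11$, so that $(x_u,x_v)$ ranges over $\mathbb Z_3^2$. Add the left side of Eq. (S2) over these nine inputs, modulo 2.

Consider the term of a site $j$, and assume by symmetry that $u\notin N_j$. When $x_u$ varies and $x_v$ is fixed, $y_j$ does not change. Meanwhile $a_j$ takes all three values, because $x_u$ has coefficient $\pm1$ in it. By Eq. (S1), these three terms add to $0$. The whole sum is thus $0$. If $C$ were satisfied on all nine inputs, the sum would be $1$. ∎

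**Proposition S1.** *Suppose that $|N_j|\le\ell$ for every site $j$, where $\ell$ is a positive integer. On a uniform input, all rings are satisfied with probability at most $(15/16)^s$, where $s=\lfloor n/(256\ell^7)\rfloor$.*

*Proof.* Put $L=4\ell^2-1$. Since $4\ell s\le n/(64\ell^6)\le n/L^3$, there are at least $4\ell s$ rings of length $L$. We choose $C_1,\dots,C_s$ among them in turn, and write $E_i$ for the event that $C_i$ is satisfied. After choosing $C_i$, we *mark* its sites and the sites of every $N_j$ with $j\in C_i$. This marks at most $2\ell L$ sites, and their inputs determine $E_i$.

Suppose that $r<s$ rings have been chosen. Fewer than $2\ell Ls$ sites are marked, while the rings of length $L$ have at least $4\ell Ls$ sites. One of these rings therefore has more than half of its sites unmarked, that is, at least $2\ell^2$ of them. Take it as $C_{r+1}$.

The number of pairs of sites contained in some $N_j$ with $j\in C_{r+1}$ is at most

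$$
L\binom{\ell}{2}\le2\ell^4-2\ell^3<2\ell^4-\ell^2=\binom{2\ell^2}{2}.
$$

So $C_{r+1}$ has two sites $u,v$, not marked by $C_1,\dots,C_r$, to which Lemma S2 applies. Condition on all input bits outside $u,v$. This determines $E_1,\dots,E_r$ and leaves $E_{r+1}$ with probability at most $15/16$. Thus

$$
\Pr[E_1\cap\dots\cap E_{r+1}]\le\tfrac{15}{16}\Pr[E_1\cap\dots\cap E_r],
$$

and the claim follows by induction. ∎

*Proof of Theorem 1.* The quantum assertion was proved in Sec. I. Given a classical network, fix its randomness and the ignored input bits. Each site has two output bits, so Proposition S1 applies with $\ell=2K^D$, for which $256\ell^7=2^{15}K^{7D}$. Averaging over the fixed values gives Eq. (2).

Now suppose that the success probability is at least $\exp(-\gamma n^{1-\epsilon})$. Since $15/16\le e^{-1/16}$, we have $s\le16\gamma n^{1-\epsilon}$. Therefore

$$
\frac{n}{2^{15}K^{7D}}<s+1\le(16\gamma+1)\,n^{1-\epsilon}.
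$$

Taking logarithms gives Eq. (3). ∎

## III. Extensions of Theorem 1

*The output distribution.* For a fixed input, the circuit of Lemma S1 can be built from Clifford gates. We show that its output is uniform over the correct labels.

A nontrivial Fourier coefficient of the output distribution of a ring is the expectation of $\prod_{j\in S}M_j(b_j)$, for a nonempty set $S$ of sites and some $b_j\in\mathbb Z_3$. This expectation factors over the entangled pairs, and

$$
|\phi\rangle\langle\phi|=\tfrac14\Big(I\otimes I+\sum_b\sigma_{-b}\otimes\sigma_b\Big).
$$

It therefore vanishes unless $S$ is the whole ring and $b_j+x_j=-b_{j+1}$ for all $j$. In that case $b_j-a_j$ alternates in sign around an odd cycle, so $b_j=a_j$ for all $j$. The only nonzero nontrivial coefficient is thus the one in Eq. (S3). The distribution is uniform on the solutions of Eq. (S2).

*The KL loss.* Let $q_{\mathbf x}$ and $h_{\mathbf x}$ be the output distributions of the quantum circuit and of a network on input $\mathbf x$. Let $P_{\mathbf x}$ be the probability that the network is correct on $\mathbf x$. Since $q_{\mathbf x}$ is supported on correct labels, two applications of Jensen's inequality give

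$$
\mathbb E_{\mathbf x}\,d_{KL}(q_{\mathbf x}\|h_{\mathbf x})\ge\mathbb E_{\mathbf x}[-\ln P_{\mathbf x}]\ge-\ln\mathbb E_{\mathbf x}P_{\mathbf x}\ge s/16.
$$

A KL loss of at most $\gamma n^{1-\epsilon}$ hence also implies Eq. (3).

*A matching classical network.* A binary tree of partial sums computes $a_0$ for a ring of length $L$ in depth $O(\log L)$. The network can then satisfy the ring by choosing $y_0$ with $y_0(a_0)=1$ and outputting zeros at the other sites.

Do this for all rings of length at most an integer $\Lambda\ge1$, and guess uniformly on the rest. There are at most $n\sum_{L>\Lambda}L^{-3}\le n/\Lambda^2$ remaining rings, and each guess is correct with probability $1/2$. So a network of depth $O(1+\log\Lambda)$ achieves

$$
1-\mathcal L_P(R^*,h)\ge\exp(-n/\Lambda^2). \tag{S4}
$$

Taking $\Lambda=\lceil(n^\epsilon/\gamma)^{1/2}\rceil$ reaches the loss in Theorem 1 with depth $O(\epsilon\log n)$.

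## IV. Noise Thresholds for the Separation

After each of the four layers, let every qubit undergo the channel

$$
\rho\mapsto(1-p)\rho+\tfrac p3(X\rho X+Y\rho Y+Z\rho Z),\qquad0<p\le\tfrac34.
$$

The next proof applies the argument of Ref. [4] to our relation.

**Proposition S2.** *The success probability $P$ of the noisy circuit satisfies $e^{-16pn}\le P\le e^{-pn/81}$.*

*Proof.* The circuit has fewer than $2n$ qubits. With probability at least $(1-p)^{8n}\ge e^{-16pn}$ no error occurs, and the label is then correct.

For the upper bound, the last round of noise flips each output bit independently with probability $2p/3\le1/2$. Fix the input, and choose in each ring one output bit on which Eq. (S2) depends. Condition on everything except the flips of the chosen bits. Exactly one pattern of these flips satisfies all rings. There are at least $\lfloor n/27\rfloor\ge n/54$ rings, so this pattern has probability at most $(1-2p/3)^{n/54}\le e^{-pn/81}$. ∎

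For $p=O(n^{-\epsilon})$, the lower bound on $P$ and Theorem 1 show that a network needs depth $\Omega(\epsilon\log n)$ to match the noisy circuit. For every $p$, the upper bound on $P$ and Eq. (S4) with $\Lambda=\lceil9/\sqrt p\,\rceil$ show that depth $O(1+\log(1/p))$ is enough.
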